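# Optimal Extension Mappings for Combinatorial Online Prediction

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the sampling step of combinatorial online prediction, where a learner holds one weight for each of $k$ experts and must turn these weights into a random team of at most $m$ experts. A recent algorithm for strategic experts assumes that this can be done without loss, in such a way that the expectation of every monotone submodular utility is multilinear, monotone and DR-submodular in the weights. We show that this is possible only for $m=1$ and $m=k$, and we determine the exact cost in all other cases. The largest $\rho$ for which every expert can be selected with probability at least $\rho$ times its weight is $m/\min\{k,2m-1\}$. This exceeds $1/2$ however many experts there are. For $m\ge2$ and $k\ge 2m$ the optimal mapping is unique, and it can be sampled in nearly linear time with a Chinese restaurant process. We then ask how many weights are needed to avoid the loss altogether. The answer is $mk-O_m(1)$, even without multilinearity or smoothness, so the known construction with one weight for each pair of seat and expert is asymptotically optimal.

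## 1 Introduction

We consider the combinatorial online prediction problem, in which a learner repeatedly selects a team of at most $m$ out of $k$ experts and earns a monotone submodular utility (Sadeghi & Fazel, 2023). Under full-bandit feedback, the learner sees only the utility of the team it selected. A natural approach is to keep a weight vector in
$$\mathcal X=\{x\in[0,1]^k:\|x\|_1\le m\},$$
draw a feasible team from a distribution $\mathrm{EXT}(x)$, and run a gradient method on the expected utility $F(x)$. The rule $\mathrm{EXT}$ is called an *extension mapping*.

Keeping one weight per expert matters when the experts are strategic. An expert cares about its probability of being selected, and the standard incentive-compatible updates make that probability affine in the expert's loss (Freeman et al., 2020; Zimmert & Marinov, 2024). The paper *No-Regret and Incentive-Compatible Combinatorial Online Prediction*, cited below as NRIC, follows this plan. Its Assumption 4.1 asks for a mapping on $\mathcal X$ under which $F$ is multilinear, monotone and DR-submodular, and under which every feasible team can be selected with certainty. It justifies the assumption by the construction of Wan et al. (2023). That construction, however, has $mk$ coordinates and is not defined on $\mathcal X$. This leads to our question.

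> *How well can an extension mapping do with one weight per expert, and how many weights does it need in order to lose nothing?*

The mapping must be the same for all utilities, since the learner samples before it knows the utility. We obtain three results.

1. The assumed mapping exists only if $m=1$ or $m=k$ (Proposition 4.2).
2. It does exist if selection probabilities may be scaled down by a factor $\rho$, and the best factor is exactly $m/\min\{k,2m-1\}$. If teams may have $M$ members, it is $M/\min\{k,M+m-1\}$. We give an efficient sampler, prove uniqueness, and classify all symmetric mappings of this kind (Theorems 5.1 and 5.2).
3. A lossless mapping needs $mk-O_m(1)$ coordinates, and $m(k-m+1)$ suffice (Theorem 6.1).

The second result is the main one. Elementary mappings achieve only $\rho=1/m$ or $\rho=m/k$, and it is not evident that any constant is possible. Indeed, we show that the chance of selecting a group cannot depend on the weights outside that group, although the size limit must hold on every draw. Even so, an arbitrarily large pool of experts costs no more than a pool of $2m-1$.

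## 2 Related Works

The multilinear extension samples experts independently (Călinescu et al., 2011), so it can exceed the size limit. Zhang et al. (2019) showed that it cannot in general be estimated without bias from one feasible query. Their result concerns this one extension, whereas our lower bounds cover every extension with the required properties.

Wan et al. (2023) avoided the obstacle by giving each seat its own distribution over the experts. Their mapping is lossless and multilinear, and it is the closest earlier work to ours. The underlying lifting is a standard device (see Chekuri & Quanrud, 2019), and Zhang et al. (2026) develop a related relaxation, the Multinoulli extension. We know of no earlier lower bound on the dimension of such mappings.

If all seats share one distribution, the result is sampling with replacement. It has $k$ parameters but is not multilinear, and its selection probabilities are not proportional to the weights. Nikolaou & Terzi (2026) use it to obtain $O(\sqrt T)$ bandit $(1-1/e)$-regret without incentives. Wan & Zhang (2026) handle general matroids by a different method, based on exchanges. Our results concern the mappings themselves, and we claim no new regret bound.

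Dependent rounding and fixed-size sampling designs select each expert with probability exactly $x_i$ (Sampford, 1967; Chekuri et al., 2010). Recent work studies their monotonicity and stability (Correa et al., 2024; Naor et al., 2026). By Proposition 4.2, no such scheme makes every $F$ monotone and DR-submodular when $1<m<k$.

Our sampler rests on the sampling formula of Ewens (1972) and the Chinese restaurant process (see Pitman, 2006). Distributions whose joint inclusion probabilities are multiples of monomials also occur in the work of Shearer (1985) on the local lemma. The finite-difference argument behind our upper bound is in the spirit of finite de Finetti theorems (Diaconis, 1977).

Table 1: Extension mappings for teams of at most $m$ experts. The last column is the fraction of any team's utility that is guaranteed at some point of the domain.

| Mapping | Dimension | Always feasible | Multilinear | Fraction |
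|---|---|---|---|---|
| Independent sampling | $k$ | No | Yes | $1$ |
| Sampling with replacement | $k$ | Yes | No | $1-(1-1/m)^m$ |
| Wan et al. (2023) | $mk$ | Yes | Yes | $1$ |
| One draw, or a uniform shortlist | $k$ | Yes | Yes | $\max\{1/m,\ m/k\}$ |
| **This work** | $k$ | Yes | Yes | $m/\min\{k,2m-1\}$, **optimal** |

## 3 Preliminaries

Fix integers $1\le m\le k$ and $1\le M\le k$. The number $m$ bounds the total weight, and $M$ bounds the size of the sampled team. We take $M=m$ unless we say otherwise.

A *domain* is a compact convex set $K\subseteq\mathbb R^d_{\ge0}$ with nonempty interior that is down-closed, meaning that $0\le x\le y\in K$ implies $x\in K$. Both $\mathcal X$ and products of simplices are domains.

An *extension mapping* assigns to each $x\in K$ a distribution $\mathrm{EXT}(x)$ on sets $S\subseteq[k]$ with $|S|\le M$, and selects the empty team at $x=0$. For a set function $f$, write $F(x)=\mathbb E_{S\sim \mathrm{EXT}(x)}[f(S)]$.

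**Definition 3.1.** *A mapping is* DR-preserving *if, for every monotone submodular $f$, the function $F$ is Lipschitz, nondecreasing and DR-submodular:*
$$F(x+te_a)-F(x)\ \ge\ F(y+te_a)-F(y)\quad\text{whenever } 0\le x\le y,\ t\ge0,\ y+te_a\in K .$$
*It is* multilinear *if every such $F$ is a polynomial of degree at most one in each coordinate. It is* lossless *if every set of at most $m$ experts is selected with probability one at some point of $K$.*

Assumption 4.1 of NRIC asks for all three properties on $K=\mathcal X$. Our convention at $x=0$ is automatic there, because the empty team is attained somewhere and selection probabilities are nondecreasing.

Applying the displayed inequality one coordinate at a time shows that it also holds with $te_a$ replaced by any nonnegative vector. Hence $F$ is concave along nonnegative directions.

**Definition 3.2.** *A mapping on $\mathcal X$ is* faithful *if an expert of weight zero is never selected. It is* admissible *if it is faithful, multilinear and DR-preserving. Its* yield *is the largest $\rho$ such that $\Pr_x(i\in S)\ge\rho x_i$ for all $i$ and $x$.*

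The yield measures how close the mapping is to being lossless. Let $|B|\le m$ and $f(\emptyset)\ge0$. For $S\subseteq B$, submodularity gives
$$f(S)\ge f(\emptyset)+\sum_{i\in S}\big(f(B\cap[i])-f(B\cap[i-1])\big).$$
Taking expectations at $x=\mathbf 1_B$ gives $F(\mathbf 1_B)\ge\rho f(B)$. For an admissible mapping, Lemma 4.3 below shows that no better factor holds for all singletons $B$, at any point of $\mathcal X$.

**Coverage utilities.** We write
$$\pi_i(x)=\Pr_x(i\in S),\qquad F_A(x)=\Pr_x(S\cap A\neq\emptyset).$$
The function $F_A$ is the expectation of the utility $1-\prod_{i\in S}\ell_i$ of Sadeghi & Fazel (2023) when the experts in $A$ have loss $0$ and the others have loss $1$. All our impossibility results use only these utilities.

## 4 Algorithm for One Weight per Expert

This section presents the sampler. We first explain why some loss is unavoidable and identify the form that a solution must take.

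---

**Algorithm 1:** Chinese Restaurant Sampling

**Input:** Weights $x\in\mathcal X$, number of customers $n$ (by default $n=M$)

1. **for** $t=1,\dots,n$ **do**
2. $\quad$ With probability $\frac{m}{m+t-1}$, seat customer $t$ at a new table.
3. $\quad$ Otherwise, seat customer $t$ at the table of a uniformly random earlier customer.
4. **for** each table, independently, **do**
5. $\quad$ Let $r$ be its size. Nominate expert $i$ with probability $x_i^{\,r}/m$, and nobody with the remaining probability.
6. **return** the set $S$ of nominated experts.

---

### 4.1 Locality

The *reach* of a coordinate $a$ is the set
$$R(a)=\{i:\pi_i(te_a)>0\text{ for some }t\text{ with }te_a\in K\}.$$
The coordinate is *private to $i$* if $R(a)=\{i\}$, and *shared* if $|R(a)|\ge2$.

**Lemma 4.1.** *Every DR-preserving mapping has the following properties.*

1. *If $R(a)\cap A=\emptyset$, then setting $x_a$ to zero does not change the law of $S\cap A$.*
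2. *If $S=B$ almost surely at $x$, then $R(a)\subseteq B$ whenever $x_a>0$.*
3. *If the mapping is lossless, then every expert has a private coordinate.*

The first property conflicts with the size limit. Take $k=3$ and $m=2$, and suppose that $\pi_i(x)=x_i$. At $(\frac12,\frac12,1)$, experts 1 and 2 are never selected together. By locality the same holds at $(\frac12,\frac12,\frac12)$, and likewise for the other two pairs. At that point at most one expert is selected, yet the expected number is $3/2$. The argument extends to all nontrivial sizes.

**Proposition 4.2.** *A lossless DR-preserving mapping on $\mathcal X$ exists if and only if $m=1$ or $m=k$. In these two cases it can be taken to be multilinear.*

### 4.2 A Normal Form

**Lemma 4.3.** *For any $M$, a mapping on $\mathcal X$ is admissible if and only if there are constants $c_A$ such that*
$$\Pr_x(A\subseteq S)=c_A\prod_{i\in A}x_i\qquad\text{for all }A\subseteq[k],\ x\in\mathcal X. \tag{1}$$
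*Its yield is then $\min_i c_{\{i\}}$.*

Equation (1) says that multiplying a weight by $\theta\le1$ has the same effect as sampling first and then retaining that expert with probability $\theta$.

Two elementary mappings have this form. The first makes one draw, choosing $i$ with probability $x_i/m$, and has yield $1/m$. The second draws a uniform shortlist of $M$ experts and independently keeps each shortlisted expert $i$ with probability $x_i$. It has yield $M/k$.

### 4.3 Chinese Restaurant Sampling

Line 5 of Algorithm 1 is well defined because $\sum_i x_i^r\le\sum_i x_i\le m$. There are at most $n$ tables, so $|S|\le n$. A table can draw $i$ with probability $x_i/m$ and then accept it with probability $x_i^{r-1}$. The sampler therefore uses $O(k+n\log k)$ arithmetic operations.

If every table had size one, the algorithm would sample with replacement. Repeated nominations would then put higher powers of $x_i$ into the selection probabilities. The larger tables contribute higher powers of their own, and the Chinese restaurant process makes all of these cancel. Section 7 shows the cancellation for $m=2$.

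### 4.4 Gradient Estimation and Incentives

The sampler provides the two properties for which one would want a mapping on $\mathcal X$.

First, hypercube perturbations introduce no bias. Let $\sigma$ be uniform on $\{\pm1\}^k$, suppose that $x+\delta\sigma$ always lies in $\mathcal X$, and draw $S$ at $x+\delta\sigma$. By multilinearity, $S$ has law $\mathrm{EXT}(x)$ and $\mathbb E[f(S)\sigma]/\delta=\nabla F(x)$, whatever the radius $\delta$.

Second, $\pi_i(x)=\rho x_i$ for a constant $\rho$. If truthful reporting maximizes an expert's expected weight, it therefore also maximizes the expert's probability of being selected.

## 5 Analysis for One Weight per Expert

In this section $M$ is arbitrary. Let $h_n=\binom{n+m-1}{n}$ for $n\ge0$ and $h_n=0$ for $n<0$, so that $\sum_n h_nz^n=(1-z)^{-m}$.

**Theorem 5.1.** *For every $x\in\mathcal X$ and $A\subseteq[k]$, Algorithm 1 with $n$ customers satisfies*
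$$\Pr_x(A\subseteq S)=\frac{h_{n-|A|}}{h_n}\prod_{i\in A}x_i .$$
*For $n=M$, it is admissible and has yield $M/(M+m-1)$.*

**Theorem 5.2.** *Consider admissible mappings whose teams have at most $M$ members.*

1. *The largest possible yield is*
$$\frac{M}{\min\{k,\ M+m-1\}} .$$
2. *If $k\ge M+m-1$, the admissible mappings that commute with relabeling the experts are exactly those obtained by running Algorithm 1 with a random $n\in\{0,\dots,M\}$ whose law does not depend on $x$.*
3. *If $m\ge2$ and $k\ge M+m$, then Algorithm 1 with $n=M$ gives the only admissible mapping of largest yield, symmetric or not.*

For $M=m$ and $k\ge2m-1$, the optimal yields are $1,\frac23,\frac35,\frac47,\dots$, and they decrease to $\frac12$. This is a loss in the relaxation itself, separate from any approximation factor incurred in maximizing $F$.

The theorem also gives the value of extra seats: a yield of $1-\varepsilon$ is possible exactly when $M\ge(1-\varepsilon)\min\{k,(m-1)/\varepsilon\}$.

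Some gradient analyses evaluate $F$ at the coordinatewise maximum of two points of $\mathcal X$, where the total weight can be $2m$. For $k\ge3m-1$, the optimal yield on that larger domain with $m$ seats is $m/(3m-1)$.

The full proofs are in Appendix A.

*Proof Sketch.* The Ewens formula shows that the probability of nominating nobody in a set $D$ is
$$\frac1{h_n}[z^n]\exp\Big(\sum_{r\ge1}\Big(m-\sum_{i\in D}x_i^r\Big)\frac{z^r}{r}\Big)=\frac1{h_n}[z^n]\frac{\prod_{i\in D}(1-x_iz)}{(1-z)^m}.$$
The right side is multilinear, and Theorem 5.1 follows by inclusion–exclusion.

For the upper bound, give $m$ experts weight almost one and give a few others a tiny weight. Consider the event that all the light experts and none of the heavy ones are selected. Its probability must be nonnegative, and (1) turns this into a sign condition on the $m$-th finite differences of the averaged coefficients. Inverting the differences expresses these coefficients as a mixture of those in Theorem 5.1. The best mixture puts all its mass on $n=M$. $\square$

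## 6 Lossless Mappings in Higher Dimension

We return to $M=m$ and now allow any domain in any dimension. A coordinate may influence several experts, and the mapping need not be multilinear or differentiable.

**Theorem 6.1.** *For every $m$ there is a constant $C_m$ such that, for all $k\ge m$, every lossless DR-preserving mapping has dimension*
$$d\ge mk-C_m .$$
*Conversely, there is a lossless, multilinear and DR-preserving mapping of dimension $m(k-m+1)$.*

Thus, for fixed $m$, the least number of coordinates per expert tends to exactly $m$. The upper bound is the mapping of Wan et al. (2023) with redundant coordinates removed, and the new statement is the lower bound. The constant $C_m$ comes from Ramsey's theorem, so this bound is informative only when $k$ is large compared with $m$.

*Proof Sketch.* Unless there are many shared coordinates, we can pass to a large set of experts that are controlled by private coordinates alone. At a convex combination of the points that select disjoint teams, concavity forces exactly $m$ experts to be selected. This determines enough about the probabilities of selecting pairs to define a bilinear form on the private coordinates of any two experts. After an application of Ramsey's theorem, these forms contain an approximate copy of the $m\times m$ matrix with zeros on the diagonal and ones elsewhere. That matrix has rank $m$, so $m-1$ private coordinates cannot suffice. The full proof is in Appendix B. $\square$

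## 7 A Worked Example

Let $m=M=2$. The two customers sit apart with probability $2/3$, so
$$\pi_i(x)=\frac23\Big(1-\big(1-\tfrac{x_i}{2}\big)^2\Big)+\frac13\cdot\frac{x_i^2}{2}=\frac23x_i,\qquad \Pr_x(i,j\in S)=\frac13x_ix_j .$$
At the two points that caused the conflict in Section 4.1, the team has the following laws.

| $x$ | $\emptyset$ | $\{1\}$ | $\{2\}$ | $\{3\}$ | $\{1,2\}$ | $\{1,3\}$ | $\{2,3\}$ |
|---|---|---|---|---|---|---|---|
| $(\frac12,\frac12,1)$ | $\frac1{12}$ | $\frac1{12}$ | $\frac1{12}$ | $\frac13$ | $\frac1{12}$ | $\frac16$ | $\frac16$ |
| $(\frac12,\frac12,\frac12)$ | $\frac14$ | $\frac16$ | $\frac16$ | $\frac16$ | $\frac1{12}$ | $\frac1{12}$ | $\frac1{12}$ |

The law of $S\cap\{1,2\}$ is the same in both rows, as locality requires.

## 8 Conclusion

We determined the cost of a feasible continuous relaxation for selecting $m$ out of $k$ experts. With one weight per expert, the best yield of a multilinear DR-preserving mapping is $m/\min\{k,2m-1\}$, and for large pools it is attained only by Chinese restaurant sampling. Avoiding the loss takes asymptotically $m$ weights per expert.

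Two questions remain open. The first is whether $m(k-m+1)$ is the exact minimum dimension for every $k$. The second concerns the best yield on $\mathcal X$ without multilinearity. Sampling with replacement shows that it is at least $1-1/e$, and we do not know whether it tends to one as $m$ grows.

## A Proofs for One Weight per Expert

**Proof of Theorem 5.1.** Lines 1–3 run the Chinese restaurant process with parameter $m$. The Ewens sampling formula states that, for nonnegative integers $a_r$ with $\sum_r ra_r=n$, the probability of exactly $a_r$ tables of each size $r$ is
$$\frac{n!}{m(m+1)\cdots(m+n-1)}\prod_r\frac{(m/r)^{a_r}}{a_r!}=\frac1{h_n}\prod_r\frac{(m/r)^{a_r}}{a_r!}.$$
Hence, for any numbers $u_1,u_2,\dots$,
$$\mathbb E\Big[\prod_r u_r^{a_r}\Big]=\frac1{h_n}[z^n]\exp\Big(\sum_{r\ge1}\frac{m\,u_rz^r}{r}\Big).$$

A table of size $r$ nominates nobody in $D$ with probability $u_r=1-\frac1m\sum_{i\in D}x_i^r$. Using $\sum_r w^r/r=-\log(1-w)$, we obtain
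$$\Pr_x(S\cap D=\emptyset)=\frac1{h_n}[z^n]\,(1-z)^{-m}\prod_{i\in D}(1-x_iz).$$
By inclusion–exclusion,
$$\Pr_x(A\subseteq S)=\sum_{D\subseteq A}(-1)^{|D|}\Pr_x(S\cap D=\emptyset)=\frac1{h_n}[z^n]\,(1-z)^{-m}\prod_{i\in A}(x_iz)=\frac{h_{n-|A|}}{h_n}\prod_{i\in A}x_i .$$
For $n=M$, Lemma 4.3 shows that the mapping is admissible, with yield $h_{M-1}/h_M=M/(M+m-1)$. $\square$

**Proof of Theorem 5.2.** Take an admissible mapping and its coefficients from Lemma 4.3. We have $c_\emptyset=1$, $c_A\ge0$ for all $A$, and $c_A=0$ for $|A|>M$. Let $\bar c_j$ be the average of $c_A$ over sets of size $j$, with $\bar c_j=0$ for $j>M$.

*The case $k\ge M+m-1$.* For disjoint sets $A,B$ with $|A|\le M-1$ and $|B|=m$, put
$$Y(A,B)=\sum_{D\subseteq B}(-1)^{|D|}c_{A\cup D}.$$
For small $\varepsilon>0$, let $\theta=1-\varepsilon|A|/m$. The point $x=\varepsilon\mathbf 1_A+\theta\mathbf 1_B$ lies in $\mathcal X$, and inclusion–exclusion gives
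$$0\le\Pr_x(A\subseteq S,\ S\cap B=\emptyset)=\varepsilon^{|A|}\sum_{D\subseteq B}(-\theta)^{|D|}c_{A\cup D}.$$
Dividing by $\varepsilon^{|A|}$ and letting $\varepsilon\to0$ shows that $Y(A,B)\ge0$.

For $n\ge0$, define
$$y_n=\sum_{l=0}^m(-1)^l\binom ml\bar c_{n+l}.$$
If $n\le M-1$, then $n+m\le k$, and $y_n$ is the average of $Y(A,B)$ over the pairs with $|A|=n$. Also $y_M=\bar c_M$, and $y_n=0$ for $n>M$. So every $y_n$ is nonnegative.

The identity $(1-z)^m\sum_ih_iz^i=1$ gives $\sum_{i\ge0}h_iy_{j+i}=\bar c_j$, where all sums are finite. With $w_n=h_ny_n\ge0$, this reads
$$\bar c_j=\sum_{n=0}^M w_n\,\frac{h_{n-j}}{h_n}. \tag{2}$$
Taking $j=0$ shows that $w$ is a probability vector. Taking $j=1$ gives
$$\min_ic_{\{i\}}\le\bar c_1=\sum_{n=1}^Mw_n\,\frac{n}{n+m-1}\le\frac{M}{M+m-1}. \tag{3}$$
Algorithm 1 attains this bound by Theorem 5.1.

*The case $k<M+m-1$.* Put $m'=k-M+1$, so that $1\le m'<m$. The restriction of the mapping to total weight at most $m'$ still satisfies (1), and $k=M+m'-1$. By (3) with $m'$ in place of $m$, the yield is at most $M/k$. The uniform shortlist attains this bound. This proves part 1.

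*Symmetric mappings.* If the mapping commutes with relabeling, then $c_A=\bar c_{|A|}$. The probabilities $\Pr_x(A\subseteq S)$ determine the law of $S$. By (2) and Theorem 5.1, the mapping is therefore Algorithm 1 with $n$ drawn from $w$. Conversely, every such mixture is symmetric and satisfies (1). This proves part 2.

*Uniqueness.* Let $m\ge2$ and $k\ge M+m$, and suppose the yield is largest possible. The ratio $n/(n+m-1)$ is strictly increasing, so (3) forces $w_M=1$. Hence $y_n=0$ for $n<M$. Each such $y_n$ is an average of nonnegative terms, so $Y(A,B)=0$ for every pair with $|A|\le M-1$.

For $|A|=M-1$, this says that $c_A=\sum_{b\in B}c_{A\cup\{b\}}$ for every $m$-set $B$ disjoint from $A$. At least $m+1$ experts lie outside $A$. Comparing two choices of $B$ that differ in one element shows that $c_{A\cup\{b\}}$ is the same for all $b\notin A$. Any two $M$-sets are connected by single exchanges, so $c$ is constant on $M$-sets.

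For $|A|<M$, the equation $Y(A,B)=0$ expresses $c_A$ through the coefficients of larger sets. By downward induction, $c_A$ depends only on $|A|$. Now (2) gives $c_A=h_{M-|A|}/h_M$, which proves part 3. $\square$

**Proof of Lemma 4.1.** For part 1, let $D\subseteq A$ and $x'=x-x_ae_a$. We have $F_D(x_ae_a)\le\sum_{i\in D}\pi_i(x_ae_a)=0$. Monotonicity and DR-submodularity give
$$0\le F_D(x)-F_D(x')\le F_D(x_ae_a)-F_D(0)=0 .$$
The values $F_D$ for $D\subseteq A$ determine the law of $S\cap A$ by inclusion–exclusion.

For part 2, let $x_a>0$ and $i\in R(a)$. The function $t\mapsto\pi_i(te_a)$ is concave and nondecreasing, vanishes at zero, and is positive somewhere. It is thus positive for every $t>0$ in its range. So $\pi_i(x)\ge\pi_i(x_ae_a)>0$, and $i\in B$.

For part 3, take a point $x$ at which $S=\{i\}$ almost surely. By part 2, each coordinate in its support has reach $\{i\}$ or $\emptyset$. If all had empty reach, part 1 would give $\pi_i(x)=\pi_i(0)=0$, a contradiction. $\square$

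**Proof of Proposition 4.2.** For $m=1$, select the single expert $i$ with probability $x_i$. For $m=k$, sample independently. Both mappings are lossless and satisfy (1).

Now let $1<m<k$, and suppose a lossless DR-preserving mapping exists. There are only $k$ coordinates, so by Lemma 4.1 we can relabel them so that $R(i)=\{i\}$. The law of $S\cap A$ then depends only on the coordinates in $A$. In particular, $\pi_i$ is a concave nondecreasing function of $x_i\in[0,1]$ that starts at zero and reaches one. Hence $\pi_i(x)\ge x_i$.

Give any two experts $i,j$ weight $\frac12$, and give $m-1$ other experts weight one. Those $m-1$ experts are always selected, so $i$ and $j$ are never selected together. By locality, this holds at every point with $x_i=x_j=\frac12$. If we give three experts weight $\frac12$ and the rest weight zero, at most one of the three is selected. But the expected number is at least $\frac32$, a contradiction. $\square$

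**Proof of Lemma 4.3.** Suppose the mapping is admissible. Faithfulness gives $R(i)\subseteq\{i\}$. For nonempty $A$, the probability $\Pr_x(A\subseteq S)$ is a linear combination of the functions $F_D$, so it is a multilinear polynomial. By Lemma 4.1, it involves only the coordinates in $A$. By faithfulness, it vanishes when any of these coordinates is zero. It is therefore a multiple of $\prod_{i\in A}x_i$.

Conversely, suppose (1) holds. The mapping is clearly faithful. Write $f(S)=\sum_{A\subseteq S}\hat f(A)$ by Möbius inversion. Then
$$F(x)=\sum_A\hat f(A)\,c_A\prod_{i\in A}x_i$$
is multilinear, and hence Lipschitz on $\mathcal X$. For $i\ne j$,
$$x_i\,\partial_iF(x)=\sum_{A\ni i}\hat f(A)\Pr_x(A\subseteq S)=\mathbb E\big[f(S)-f(S\setminus\{i\})\big]\ge0,$$
$$x_ix_j\,\partial_i\partial_jF(x)=\mathbb E\big[f(S)-f(S\setminus\{i\})-f(S\setminus\{j\})+f(S\setminus\{i,j\})\big]\le0 .$$
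By continuity, $\partial_iF\ge0$ and $\partial_i\partial_jF\le0$ throughout $\mathcal X$. Since also $\partial_i^2F=0$ and $\mathcal X$ is convex, $F$ is nondecreasing and DR-submodular. The formula for the yield follows from $\pi_i(x)=c_{\{i\}}x_i$. $\square$

## B Proofs for Lossless Mappings

The first lemma takes the place of differentiability.

**Lemma B.1.** *Let $G$ be Lipschitz and DR-submodular on a box $[0,\tau_0]^p$. For $v\ge0$, the limit $D(v)=\lim_{t\downarrow0}(G(tv)-G(0))/t$ exists and equals $\sum_av_aD(e_a)$.*

*Proof.* The limit exists by concavity along $v$, and it is finite because $G$ is Lipschitz. Let $v^{<a}$ agree with $v$ on the coordinates before $a$ and be zero elsewhere. Then $G(tv)-G(0)=\sum_a\Delta_a(t)$, where
$$\Delta_a(t)=G(tv^{<a}+tv_ae_a)-G(tv^{<a}).$$
Fix $\tau\in(0,\tau_0]$. For small $t$, concavity and DR-submodularity give
$$\frac{tv_a}{\tau}\Big(G(tv^{<a}+\tau e_a)-G(tv^{<a})\Big)\le\Delta_a(t)\le G(tv_ae_a)-G(0)\le tv_aD(e_a).$$
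Divide by $t$, let $t\downarrow0$, and then let $\tau\downarrow0$. This shows that $\Delta_a(t)/t\to v_aD(e_a)$. $\square$

Fix a lossless DR-preserving mapping with $m\ge2$. Call a set $W$ of experts *separated* if no shared coordinate has its reach contained in $W$.

Let $W$ be separated. For each $m$-set $B\subseteq W$, choose a point $x^B$ at which $S=B$ almost surely. By Lemma 4.1, we may set its coordinates of empty reach to zero. Every remaining coordinate in its support has reach inside $B$, and so is private to a member of $B$. Thus
$$x^B=\sum_{i\in B}v_i^B,$$
where $v_i^B\ge0$ is supported on the coordinates private to $i$. Let $V_i=\{v_i^B:i\in B\subseteq W,\ |B|=m\}$, and let $U_i$ be the linear span of $V_i$.

**Lemma B.2.** *Let $W$ be separated with $|W|\ge3m$. For distinct $i,j\in W$ there are bilinear forms $C_{ij}:U_i\times U_j\to\mathbb R$, with $C_{ji}(v,u)=C_{ij}(u,v)$, that have the following properties.*

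- *(a) $0\le C_{ij}(u,v)\le1$ for $u\in V_i$ and $v\in V_j$.*
- *(b) $C_{ij}(v_i^B,v_j^B)=1$ for distinct $i,j\in B$.*
- *(c) $\sum_{j\in B'}C_{ij}(v_i^B,v_j^{B'})=m-1$ for disjoint $m$-sets $B,B'\subseteq W$ and $i\in B$.*

*Proof.* All points in this proof are supported on coordinates private to members of $W$. Call the coordinates private to $i$ the *block* of $i$. By Lemma 4.1, at such a point $\pi_i$ depends only on block $i$, and $\Pr(i,j\in S)$ depends only on the contents $u,v$ of blocks $i,j$. We denote the latter probability by
$$q_{ij}(u,v)=\pi_i(u)+\pi_j(v)-F_{\{i,j\}}(u+v).$$

*Step 1: selection probabilities are linear along the vectors in $V_i$.* Given $B$, choose a disjoint $m$-set $B'\subseteq W$ and consider the point $tx^B+(1-t)x^{B'}$. By concavity, each member of $B$ is selected with probability at least $t$, and each member of $B'$ with probability at least $1-t$. These bounds sum to $m$, and $|S|\le m$, so all of them are equalities. Hence
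$$\pi_i(tu)=t\qquad(u\in V_i,\ 0\le t\le1). \tag{4}$$

*Step 2: definition of the forms.* For $u\in V_i$ and $v\in V_j$, let
$$\varphi(t,s)=q_{ij}(tu,sv)=t+s-F_{\{i,j\}}(tu+sv).$$
This is defined for those $(t,s)\in[0,1]^2$ with $tu+sv\in K$. They form a down-closed set that contains the triangle $t+s\le1$. The function $\varphi$ is nonnegative, convex in each variable, and zero on both axes. Hence $\varphi(t,s)/(ts)$ is nondecreasing in each variable.

Define $C_{ij}(u,v)$ as the infimum of this ratio. By monotonicity, it is also the limit of the ratio as $(t,s)\to0$, and it equals both iterated limits. Since $\varphi(t,1-t)\le t$, we have $C_{ij}(u,v)\le1/(1-t)$ for every $t\in(0,1)$. This gives (a).

*Step 3: bilinearity.* Fix $v\in V_j$ and $s\in(0,1)$. The domain contains all sufficiently small nonnegative vectors. By convexity, it contains $u'+sv$ for all sufficiently small $u'\ge0$ in block $i$. Apply Lemma B.1 to $u'\mapsto\pi_i(u')$ and to $u'\mapsto F_{\{i,j\}}(u'+sv)$. Since $q_{ij}(0,sv)=0$, we obtain a linear functional $\Lambda_s$ such that
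$$\Lambda_s(u')=\lim_{t\downarrow0}\frac{q_{ij}(tu',sv)}{t}\qquad(u'\ge0).$$
For $u\in V_i$, we have $C_{ij}(u,v)=\lim_{s\downarrow0}\Lambda_s(u)/s$. So every linear relation among the elements of $V_i$ also holds among their values under $C_{ij}(\cdot,v)$. The same is true in the second argument. Therefore $C_{ij}$ extends to a bilinear form on $U_i\times U_j$.

*Step 4: the two identities.* Let $B,B'$ be disjoint, and choose an $m$-set $B''\subseteq W$ disjoint from both. Fix $i\in B$ and $t\in(0,1)$. For $0\le s\le1-t$, consider the point
$$tx^B+sx^{B'}+(1-t-s)x^{B''}.$$
Only members of these three sets can be selected. By (4), $\mathbb E|S|=m$, so $|S|=m$ almost surely. Hence $\sum_{j\ne i}\Pr(i,j\in S)=(m-1)t$. With $g(t)=\sum_{j\in B\setminus\{i\}}q_{ij}(tv_i^B,tv_j^B)$, this reads
$$g(t)+\sum_{j\in B'}q_{ij}\big(tv_i^B,sv_j^{B'}\big)+\sum_{j\in B''}q_{ij}\big(tv_i^B,(1-t-s)v_j^{B''}\big)=(m-1)t. \tag{5}$$

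Every summand is convex in $s$ and the total is constant, so every summand is affine in $s$. Thus $q_{ij}(tv_i^B,sv_j^{B'})$ is linear in $s\in[0,1-t]$. Exchanging the roles of $B$ and $B'$ shows that it is also linear in $t\in[0,1-s]$. Consequently,
$$q_{ij}\big(tv_i^B,sv_j^{B'}\big)=ts\,C_{ij}\big(v_i^B,v_j^{B'}\big)\qquad(t+s\le1).$$

Let $\gamma$ be the sum in (c). Setting $s=1-t$ in (5) gives
$$g(t)+t(1-t)\gamma=(m-1)t .$$
For $j\in B\setminus\{i\}$, we have $q_{ij}(v_i^B,v_j^B)=1$, so the monotonicity in Step 2 gives $q_{ij}(tv_i^B,tv_j^B)\le t^2$. Dividing the last display by $t$ and letting $t\downarrow0$ yields $\gamma=m-1$, which is (c). It follows that $g(t)=(m-1)t^2$. Each of the $m-1$ terms of $g(t)$ therefore equals $t^2$, which gives (b). $\square$

We use Ramsey's theorem in the following form. For any integers $p,c,s$, every sufficiently large set whose $p$-subsets are colored with $c$ colors has an $s$-subset all of whose $p$-subsets have the same color.

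**Lemma B.3.** *For each $m\ge2$ there is a number $N$, depending only on $m$, such that every separated set of $N$ experts contains an expert with at least $m$ private coordinates.*

*Proof.* Suppose that $W$ is separated, that $|W|\ge3m$, and that every member has at most $m-1$ private coordinates. Then $\dim U_i\le m-1$ for all $i\in W$.

From each $V_i$, choose a basis of $U_i$ with largest absolute determinant. This is a barycentric spanner in the sense of Awerbuch & Kleinberg (2008). By Cramer's rule, every element of $V_i$ has coordinates in $[-1,1]$ in this basis. After padding with zeros, each $v_i^B$ is represented by a vector in $[-1,1]^{m-1}$. By (a), each $C_{ij}$ is represented by an $(m-1)\times(m-1)$ matrix with entries in $[0,1]$.

Let $\eta=1/(7m^5)$, and round all these entries to the nearest multiple of $\eta$. Color each pair $i<j$ by the rounded matrix of $C_{ij}$. Color each set $B=\{i_1<\dots<i_m\}$ by the list of rounded vectors $v_{i_1}^B,\dots,v_{i_m}^B$. The numbers of colors depend only on $m$.

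If $|W|$ is large enough, two applications of Ramsey's theorem give a set $W'\subseteq W$ of size $2m$ on which both colorings are constant. Let $C$ be the common matrix and $v_1,\dots,v_m$ the common vectors. Define the $m\times m$ matrix $\Gamma$ by
$$\Gamma_{pq}=v_p^{\top}Cv_q .$$
Its rank is at most $m-1$.

Put $\varepsilon=3m^2\eta$. Suppose that $i<j$, that $i$ is the $p$-th element of an $m$-set $B\subseteq W'$, and that $j$ is the $q$-th element of an $m$-set $B'\subseteq W'$. The value $C_{ij}(v_i^B,v_j^{B'})$ is a sum of $(m-1)^2$ products of three numbers in $[-1,1]$, so
$$\big|C_{ij}(v_i^B,v_j^{B'})-\Gamma_{pq}\big|\le\varepsilon .$$
Taking $B=B'$ and using (b), we get $|\Gamma_{pq}-1|\le\varepsilon$ for $p<q$.

Next, fix $p\in[m]$ and $r\in\{0,\dots,m\}$. Let $i$ be the $(p+r)$-th element of $W'$. Form $B$ from $i$, any $p-1$ smaller elements and any $m-p$ larger elements, and let $B'=W'\setminus B$. Exactly $r$ elements of $B'$ precede $i$, so (c) gives
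$$\Big|\sum_{q\le r}\Gamma_{qp}+\sum_{q>r}\Gamma_{pq}-(m-1)\Big|\le m\varepsilon .$$
Comparing $r=q$ with $r=q-1$ shows that $|\Gamma_{qp}-\Gamma_{pq}|\le2m\varepsilon$. Hence every off-diagonal entry is within $(2m+1)\varepsilon$ of one. The case $r=0$ then gives
$$|\Gamma_{pp}|\le m\varepsilon+(m-1)(2m+1)\varepsilon\le2m^2\varepsilon .$$

Let $J$ be the all-ones matrix. Every entry of $\Gamma-(J-I)$ has absolute value at most $2m^2\varepsilon$, so its operator norm is at most $2m^3\varepsilon=6/7$. The symmetric matrix $J-I$ has eigenvalues $m-1$ and $-1$, so its smallest singular value is one. Therefore $\Gamma$ is invertible, which contradicts the bound on its rank. $\square$

**Proof of Theorem 6.1.** *Lower bound.* Every expert has a private coordinate, which settles the case $m=1$. For $m\ge2$, let $P$ be the set of experts with at most $m-1$ private coordinates, and let $n=|P|$. If $n=0$, then $d\ge mk$, so assume that $n\ge1$.

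Build a graph on $P$ as follows. For each shared coordinate whose reach lies in $P$, join two members of that reach by an edge. The number $e$ of edges is at most the number of shared coordinates. Every independent set is separated, so by Lemma B.3 it has fewer than $N$ vertices.

By Turán's theorem, a graph with $n$ vertices and $e$ edges has an independent set of size at least $n^2/(2e+n)$. Hence $e\ge n^2/(2N)-n/2$. Counting private and shared coordinates gives
$$d\ \ge\ m(k-n)+n+e\ \ge\ mk-mn+\frac{n^2}{2N}\ \ge\ mk-\frac{m^2N}{2}.$$
So we may take $C_m=m^2N/2$.

*Upper bound.* For each seat $p\in[m]$, use coordinates $x_{p,i}\ge0$ for $p\le i\le p+k-m$, subject to $\sum_ix_{p,i}\le1$. This is a domain of dimension $m(k-m+1)$. Independently for each $p$, seat $p$ draws expert $i$ with probability $x_{p,i}$, and nobody with the remaining probability. The team is the set of experts drawn.

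The function $F$ is affine in the coordinates of each seat, so it is multilinear, and its second derivatives within a seat vanish. Its derivative in $x_{p,i}$ is the expected gain from adding $i$ to the experts drawn by the other seats, which is nonnegative. For $p\ne q$, its mixed derivative in $x_{p,i}$ and $x_{q,j}$ is
$$\mathbb E\big[f(T\cup\{i,j\})-f(T\cup\{i\})-f(T\cup\{j\})+f(T)\big]\le0,$$
where $T$ is the set drawn by the remaining seats. The inequality follows from submodularity when $i\ne j$, and from monotonicity when $i=j$. So the mapping is DR-preserving.

Finally, every set $B$ of at most $m$ experts is contained in some set $\{i_1<\dots<i_m\}$, and $p\le i_p\le p+k-m$ for each $p$. Set $x_{p,i_p}=1$ whenever $i_p\in B$, and set all other coordinates to zero. This point selects $B$ with probability one, so the mapping is lossless. $\square$
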